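\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\title{Quantum Multi-Level Estimation\\ without Singular Value Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the multi-level estimation theorem of Chen, Gao, Li, Wang, and Wang (ICALP 2026) for functionals $\sum_i p_i g(p_i)$ of a discrete distribution. Each level becomes a single polynomial with values in $[0,1]$, which we realize exactly as an acceptance probability. The error analysis is then a telescoping sum. The only quantum algorithm quoted is amplitude estimation. The proof gives the original query bound, with all its logarithmic factors, under weaker hypotheses and with one additional qubit in place of four.

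The same tools give one proof of all their Shannon and $q$-Tsallis entropy upper bounds, with fewer logarithmic factors. In particular, for additive error $\eps$:
\begin{itemize}
\item for $q>3/2$, $O(1/\eps)$ queries suffice, which is optimal;
\item for $1<q<3/2$, $O(\eps^{-1/(2(q-1))})$ queries suffice.
\end{itemize}
\end{abstract}

\section{Introduction}

Many statistics of a distribution $p=(p_i)_{i=1}^n$ have the form $\sum_i p_i g(p_i)$ with $g$ singular at zero. Shannon entropy and the Tsallis entropies of non-integer order are examples. The quantum estimators of Gily\'en and Li~\cite{GL20} use one polynomial approximation for all the $p_i$, so every step pays for resolving the smallest relevant probability. Wang, Zhang, and Li~\cite{WZL24} and Shin and Jeong~\cite{SJ25} lowered this cost by treating different scales separately.

Chen, Gao, Li, Wang, and Wang~\cite{CGL26} proved a general theorem of this kind that needs only four additional qubits, and used it to obtain near-optimal Tsallis entropy estimators for $q>1$. Their framework has since been adapted to R\'enyi entropy~\cite{XGWL26}, to sharper bounds for $q<1$~\cite{GXL26,XGWL26}, and to quantum states~\cite{HLZ26,XGWL26}. These multi-level algorithms all run quantum tests that record the scale of $p_i$ in flag qubits, and their analyses track the resulting states and errors. This suggests a question:
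\[
\textit{Does multi-level estimation need a quantum test for the level?}
\]
We show that it does not. The levels can be separated by multiplying polynomials before any circuit is built.

\subsection{Main results}

The input is a purified query oracle
\[
\Op\ket{\mathbf 0}\ket{\mathbf 0}=\sum_{i=1}^n\sqrt{p_i}\,\ket{i}\ket{\phi_i},
\]
where the $\ket{\phi_i}$ are arbitrary unit vectors. Fix a constant $\rho>1$ and put $\varphi_j=\rho^{-j}$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:original}]
For $1\le j\le m$, suppose that $g(x^2)$ is close on $(\varphi_{j+1},\varphi_{j-1}]$ to $b_j$ times the square of a bounded even or odd polynomial of degree $\widetilde O(1/\varphi_j)$. Let $n_j$ count the $\sqrt{p_i}$ in this interval. If the terms with $\sqrt{p_i}\le\varphi_m$ are negligible, then $\sum_i p_ig(p_i)$ can be estimated to error $\eps$ with
\[
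\widetilde O\Bigg(\sum_{j=1}^m\bigg(\frac{b_j\sqrt{n_j}}{\eps}+\frac{1}{\varphi_j}\sqrt{\frac{b_j}{\eps}}\bigg)\Bigg)
\]
queries and one qubit beyond the encoding register of~\cite{CGL26}.
\end{theorem}

Corollary~\ref{cor:original} is the full statement of~\cite[Theorem~3.2]{CGL26}. Its proof is complete at the end of Section~\ref{sec:multi}. Section~\ref{sec:entropy} treats the applications, which are compared in Table~\ref{tab:bounds}. We do not revisit the lower bounds of~\cite[Theorem~5.1]{CGL26}. Their bound $\Omega(1/\eps)$ shows that the first row is optimal up to a constant. For $q<1$, better exponents are now known in several regimes~\cite{GXL26,XGWL26}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Order & Main term & Extra factor in \cite{CGL26} & Extra factor in Theorem~\ref{thm:entropy}\\
\midrule
$q>3/2$ & $1/\eps$ & $\ell^4\log\ell$ & $1$\\
$q=3/2$ & $1/\eps$ & $\ell^5\log\ell$ & $\ell^2\log\ell$\\
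$1<q<3/2$ & $\eps^{-1/(2(q-1))}$ & $\ell^4\log\ell$ & $1$\\
$q=1$ (Shannon) & $\sqrt n/\eps$ & $\ell^{4.5}$ & $\ell^2\log\ell$\\
$0<q<1$ & $n^{1/q-1/2}\eps^{-1/q}$ & $\ell^2\log\ell$ & $1$\\
\bottomrule
\end{tabular}
\caption{Query upper bounds for $q$-Tsallis entropy. Here $\ell=\log(1/\eps)$ if $q>1$, and $\ell=\log(n/\eps)$ otherwise.}
\label{tab:bounds}
\end{table}

\subsection{Techniques}

\paragraph{Prior approaches.}
In~\cite{CGL26}, level $j$ runs two singular value discriminators and then a quantum singular value transformation (QSVT)~\cite{GSLW19} by a local polynomial $P_j$. Each discriminator must return its input almost undisturbed. To arrange this, the authors pass to a Hermitian dilation and use the branch marking and gapped phase estimation of Low and Su~\cite{LS24}. They then prove, by cases, that the flag amplitudes are approximately localized and approximately complete. The adaptations in~\cite{GXL26,XGWL26} keep these discriminators. Huang et al.~\cite{HLZ26} obtain an exactly complete decomposition by retaining the outcomes of a whole sequence of tests.

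\paragraph{Our approach: one polynomial per level.}
Amplitude estimation sees only the acceptance probability of a circuit, so we prescribe that probability directly. Let $H_j$ be a polynomial that rises from about $0$ to about $1$ between $\varphi_{j+1}$ and $\varphi_j$. Level $j$ accepts with probability $\sum_i p_iR_j(\sqrt{p_i})$, where
\[
R_j(x)=H_j(x)\,\big(1-H_{j-1}(x)\big)\,P_j^2(x/2).
\]
Every even polynomial with values in $[0,1]$ can be realized exactly in this way (Lemma~\ref{lem:coin}). No state has to survive a test, so the dilation, branch marking, gapped phase estimation, and their implementation errors all disappear.

For the analysis, we round $H_j$ to $0$ or $1$ outside its transition interval and call the result $h_j$. Since the transition intervals are disjoint,
\[
h_j(1-h_{j-1})=h_j-h_{j-1}.
\]
The left side vanishes outside level $j$, and the right side telescopes. This identity replaces the localization and completeness estimates. It also shows that one hypothesis of the original theorem is unnecessary.

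The proof of the main theorem quotes amplitude estimation, the Fej\'er--Riesz theorem, and Hoeffding's inequality. The circuit and the polynomials $H_j$ are constructed in full.

\paragraph{Sources of the ideas.}
The levels, their local normalization, and two-stage amplitude estimation are taken from~\cite{CGL26}. The product $H_j(1-H_{j-1})$ imitates the weights produced by their two discriminators; see also~\cite[Section~3.2]{GXL26}. The projectors in Lemma~\ref{lem:coin} come from~\cite{GL20}. That lemma is an instance of known signal processing results~\cite{WZYW23,MW24}, and we prove it by the degree reduction of~\cite{Haa19,MW24}. Related realizations of polynomials as probabilities appear in~\cite{RF23} and~\cite[Lemma~3.2]{XLWZ26}. Our contribution is to use this tool, together with the rounding argument, in place of discrimination.

\subsection{Open questions}

Are the remaining logarithmic factors at $q=1$ and $q=3/2$ necessary? For $1<q<3/2$, can the gap of $\sqrt{\log(1/\eps)}$ between Theorem~\ref{thm:entropy} and the lower bound of~\cite{CGL26} be closed?

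\section{Preliminaries}

\subsection{Notations}

Let $X$ be the random variable $\sqrt{p_i}$ with $i$ drawn from $p$. The target functional is then $\E[g(X^2)]$. Implicit constants may depend on $\rho$ and $q$. To avoid degenerate bounds, $\log t$ stands for $\ln(2+t)$.

A query is a use of $\Op$ or $\Op^\dagger$, possibly controlled. Unitaries independent of the oracle are free. Some of our query bounds depend on the unknown input. As in the proof of~\cite[Corollary~2.2]{CGL26}, such a bound holds on the same success event as the accuracy guarantee. Any upper bound known in advance can be enforced on all runs by stopping when it is reached.

\subsection{Quantum subroutines}

The \emph{acceptance probability} of a unitary $V$ is the probability that the first qubit of $V\ket{\mathbf 0}$ is measured to be $1$.

\begin{theorem}[Amplitude estimation \cite{BHMT02}]\label{thm:ae}
Let $V$ have acceptance probability $a$, and let $\tau,\eta\in(0,1]$. With $O(\tau^{-1}\log(1/\eta))$ controlled calls to $V$ and $V^\dagger$ and one additional qubit, one can output $s\in[0,1]$ such that $|s-\sqrt a|\le\tau$ with probability at least $1-\eta$.
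\end{theorem}

This is the form established in the proof of~\cite[Theorem~12]{BHMT02}: phase estimation with $t$ steps finds $\arcsin\sqrt a$ to within $\pi/t$ with probability at least $8/\pi^2$, and one takes a median of repetitions. For $t$ a power of two, phase estimation needs only one control qubit, which is measured and reused~\cite{GN96,ME99}.

\begin{corollary}\label{cor:ae}
For $\delta,\eta\in(0,1]$, one can estimate $a$ to error $\delta$, with probability at least $1-\eta$, using
\[
O\bigg(\Big(\frac{\sqrt a}{\delta}+\frac1{\sqrt\delta}\Big)\log\frac1\eta\bigg)
\]
calls and one additional qubit. If $\delta=1$, no calls are needed.
\end{corollary}

\begin{proof}
If $\delta=1$, output $0$. Otherwise apply Theorem~\ref{thm:ae} twice, each time with failure probability $\eta/2$. First obtain $s$ with accuracy $\sqrt\delta$. Then obtain $s'$ with accuracy $\tau=\delta/(2s+3\sqrt\delta)\le\sqrt\delta$, and output $s'^2$. If both runs succeed, then
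\[
|s'^2-a|\le\tau(2\sqrt a+\sqrt\delta)\le\tau(2s+3\sqrt\delta)=\delta
\qquad\text{and}\qquad
\frac1\tau\le\frac{2\sqrt a+5\sqrt\delta}{\delta}.\qedhere
\]
\end{proof}

\subsection{Polynomial approximations}

\begin{theorem}[Fej\'er--Riesz; see {\cite[Section~1.2]{Sze75}}]\label{thm:fr}
If $\sum_{k=-d}^dc_kz^k$ is nonnegative on the circle $|z|=1$, then it equals $|F(z)|^2$ there for some $F\in\mathbb C[z]$ of degree at most $d$.
\end{theorem}

Polynomial approximations of a step are well known (see, e.g.,~\cite{GSLW19}). For completeness we build one from two standard devices: the Chebyshev approximation of a reciprocal, and majority voting.

\begin{lemma}\label{lem:bump}
Let $\varphi,\kappa\in(0,1]$ and $L(x)=\varphi^2/(\varphi^2+x^2)$. There is an even polynomial $M$ of degree $O(1/(\varphi\sqrt\kappa))$ with $(1-\kappa)L\le M\le L$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $d=\lceil1/(\varphi\sqrt\kappa)\rceil$ and $A=T_d(1+2\varphi^2)$, where $T_d$ is the Chebyshev polynomial. Since $T_d$ is convex on $[1,\infty)$ with $T_d(1)=1$ and $T_d'(1)=d^2$, we have $A\ge1+2/\kappa$. Put
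\[
M(x)=L(x)\cdot\frac{A-T_d(1-2x^2)}{A+1}.
\]
The numerator vanishes at $x^2=-\varphi^2$, so $M$ is a polynomial in $x^2$ of degree $d-1$. On $[0,1]$ the fraction lies between $1-2/(A+1)\ge1-\kappa$ and $1$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\varphi,\eta\in(0,1]$. There is an even polynomial $H$ of degree $O(\log(1/\eta)/\varphi)$ that maps $[0,1]$ into $[0,1]$, with $H\le\eta$ on $[0,\varphi/\rho]$ and $H\ge1-\eta$ on $[\varphi,1]$.
\end{lemma}

\begin{proof}
Define the constant $\kappa>0$ by $\rho^2/(1+\rho^2)=\frac12+3\kappa$, and take $M$ from Lemma~\ref{lem:bump}. Then $M\ge\frac12+2\kappa$ on $[0,\varphi/\rho]$ and $M\le\frac12$ on $[\varphi,1]$. Let
\[
H=\sum_{0\le l\le(1/2+\kappa)k}\binom kl M^l(1-M)^{k-l},
\qquad k=\bigg\lceil\frac{\log(1/\eta)}{2\kappa^2}\bigg\rceil .
\]
This is the probability that $k$ coins of bias $M(x)$ show at most $(\frac12+\kappa)k$ heads. By Hoeffding's inequality, a deviation of $\kappa k$ from the mean in a given direction has probability at most $e^{-2\kappa^2k}\le\eta$.
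\end{proof}

\section{Multi-Level Amplitude Estimation}\label{sec:multi}

Our circuits act on one qubit, a register for a copy of the label $i$, and the two registers of $\Op$. These are exactly the registers of the projected unitary encoding in~\cite[Section~3]{CGL26}. Together we call them the \emph{encoding register}.

\subsection{Polynomials as acceptance probabilities}

\begin{lemma}\label{lem:coin}
Let $R$ be an even real polynomial with $0\le R\le1$ on $[0,1]$. There is a circuit on the encoding register that makes at most $\deg R+1$ queries and has acceptance probability exactly $\E[R(X)]$.
\end{lemma}

\begin{proof}
Let $\ket\psi=\Op\ket{\mathbf0}\ket{\mathbf0}$ and $\ket{v_i}=\ket i\ket i\ket{\phi_i}$. The $\ket{v_i}$ are orthonormal, and one query followed by copying the label prepares $\ket\Psi=\sum_i\sqrt{p_i}\ket{v_i}$. Define
\[
\Pi=\sum_i\proj i\otimes\proj i\otimes I,\qquad
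\Pi'=I\otimes\proj\psi,\qquad
W=(2\Pi-I)(2\Pi'-I).
\]
The unitary $W$ costs two queries. We have $\Pi\ket{v_i}=\ket{v_i}$ and $\Pi\Pi'\ket{v_i}=\sqrt{p_i}\,\Pi\ket i\ket\psi=p_i\ket{v_i}$, so
\begin{equation}\label{eq:walk}
(W+W^\dagger)\ket{v_i}=2\Pi(2\Pi'-I)\ket{v_i}=(4p_i-2)\ket{v_i}.
\end{equation}

Write $R(x)=r(x^2)$ and $d=\deg r$. On the unit circle, $(2+z+z^{-1})/4\in[0,1]$. Theorem~\ref{thm:fr} therefore gives polynomials $F,G$ of degree at most $d$ with
\[
|F(z)|^2=r\Big(\frac{2+z+z^{-1}}4\Big)=1-|G(z)|^2\qquad(|z|=1).
\]
By the spectral theorem and \eqref{eq:walk},
\[
\|F(W)\ket\Psi\|^2=\bra\Psi\, r\Big(\frac{2I+W+W^\dagger}4\Big)\ket\Psi=\sum_ip_i\,r(p_i)=\E[R(X)].
\]
So it suffices to prepare $\ket0G(W)\ket\Psi+\ket1F(W)\ket\Psi$ from $\ket\Psi$ with $d$ controlled uses of $W$.

Consider $u(z)=G(z)\ket0+F(z)\ket1=\sum_{k=0}^du_kz^k$, which is a unit vector in $\mathbb C^2$ for $|z|=1$. If $d\ge1$, the coefficient of $z^d$ in $\|u(z)\|^2=1$ gives $\langle u_0,u_d\rangle=0$. Let $E$ be the orthogonal projector onto the span of $u_d$. Since $Eu_0=0$ and $(I-E)u_d=0$, the vector $(z^{-1}E+I-E)u(z)$ is a polynomial of degree at most $d-1$. It still has unit norm on the circle, because the multiplier is unitary there. Repeating this step yields the polynomial identity
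\[
u(z)=(zE_1+I-E_1)\cdots(zE_d+I-E_d)\,u_*
\]
with orthogonal projectors $E_k$ and a constant unit vector $u_*$. Now substitute $W$ for $z$. Each factor becomes the unitary $E_k\otimes W+(I-E_k)\otimes I$, a controlled use of $W$. Their product maps $u_*\otimes\ket\Psi$ to the required state.
\end{proof}

\subsection{Main algorithm and its analysis}

Recall that $\varphi_j=\rho^{-j}$, and let $I_j=(\varphi_{j+1},\varphi_{j-1}]$.

\begin{algorithm}[ht]
\caption{Multi-level estimation with one polynomial per level}\label{algo:main}
\KwIn{The oracle $\Op$, precision $\eps$, polynomials $P_1,\dots,P_m$, and scales $b_1,\dots,b_m\ge0$.}
Set $b_{m+1}=0$ and $\delta_j=\min\{1,\eps/(9mb_j)\}$ for $j\in[m+1]$, with $\delta_j=1$ if $b_j=0$\;
Set $H_0=0$. For $j\in[m]$, take $H_j$ from Lemma~\ref{lem:step} with $\varphi=\varphi_j$ and $\eta=\min\{\delta_j,\delta_{j+1}\}$\;
\For{$j\leftarrow1$ \KwTo $m$}{
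Let $R_j(x)=H_j(x)(1-H_{j-1}(x))P_j^2(x/2)$\;
Using Lemma~\ref{lem:coin} and Corollary~\ref{cor:ae}, compute an estimate $\tilde a_j$ of $a_j=\E[R_j(X)]$ with error $\delta_j$ and failure probability $1/(3m)$\;
}
\Return{$S=\sum_{j=1}^mb_j\tilde a_j$}\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$, $m\ge1$, and $g\colon[0,1]\to\mathbb R$. Let $b_1,\dots,b_m\ge0$, and put $b_0=b_{m+1}=0$ and $\cB_j=\max\{b_{j-1},b_j,b_{j+1}\}$. Let $P_1,\dots,P_m$ be real polynomials, each even or odd. Assume the following.
\begin{enumerate}[label=\textbf{Condition \arabic*.},ref=\arabic*,leftmargin=*]
\item\label{c:bound} $|P_j(x)|\le1$ for all $j\in[m]$ and $x\in[-1,1]$.
\item\label{c:approx} $|b_jP_j^2(x/2)-g(x^2)|\le\eps/3$ for all $j\in[m]$ and $x\in I_j$.
\item\label{c:tail} $\sum_{i:\sqrt{p_i}\le\varphi_m}p_i|g(p_i)|\le\eps/3$.
\end{enumerate}
Let $\mu_j=\Pr[X\in I_j]$. With probability at least $2/3$, Algorithm~\ref{algo:main} estimates $\sum_ip_ig(p_i)$ to additive error $\eps$ using
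\begin{equation}\label{eq:cost}
O\Bigg(\sum_{j=1}^m\log(m)\bigg(\deg P_j+\frac{\log(m\cB_j/\eps)}{\varphi_j}\bigg)\bigg(\frac{mb_j\sqrt{\mu_j}}{\eps}+\sqrt{\frac{mb_j}{\eps}}\bigg)\Bigg)
\end{equation}
queries. It uses one qubit beyond the encoding register.
\end{theorem}

\begin{proof}
Each $R_j$ is a product of three even polynomials that map $[0,1]$ into $[0,1]$, so Lemma~\ref{lem:coin} applies. The only additional qubit is the control qubit of amplitude estimation. With probability at least $2/3$ all $m$ estimations succeed, and we assume that they do.

\paragraph{Rounding.}
On $[0,1]$, define $h_0=0$ and, for $j\in[m]$,
\[
h_j(x)=\begin{cases}0,&x\le\varphi_{j+1},\\ H_j(x),&\varphi_{j+1}<x\le\varphi_j,\\ 1,&x>\varphi_j.\end{cases}
\]
Wherever $h_{j-1}\ne0$ we have $h_j=1$. Hence
\[
w_j:=h_j(1-h_{j-1})=h_j-h_{j-1}.
\]
The first expression shows that $0\le w_j\le1$ and that $w_j$ vanishes outside $I_j$. The second gives $\sum_{j=1}^mw_j=h_m\le1$. By Lemma~\ref{lem:step}, both $|H_j-h_j|$ and $|H_{j-1}-h_{j-1}|$ are at most $\delta_j$ on $[0,1]$. All factors lie in $[0,1]$, so
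\begin{equation}\label{eq:round}
\big|a_j-\E[w_j(X)P_j^2(X/2)]\big|\le2\delta_j.
\end{equation}

\paragraph{Error analysis.}
Let $\hat g(x)=\sum_jw_j(x)\,b_jP_j^2(x/2)$. By \eqref{eq:round}, $|S-\E[\hat g(X)]|\le\sum_j3b_j\delta_j\le\eps/3$. Moreover,
\[
g(x^2)-\hat g(x)=\sum_{j=1}^mw_j(x)\big(g(x^2)-b_jP_j^2(x/2)\big)+\big(1-h_m(x)\big)g(x^2).
\]
The sum has absolute value at most $\eps/3$ by Condition~\ref{c:approx}. The last term vanishes for $x>\varphi_m$, so its expectation at $x=X$ has absolute value at most $\eps/3$ by Condition~\ref{c:tail}. Thus $|S-\E[g(X^2)]|\le\eps$.

\paragraph{Complexity analysis.}
A level with $\delta_j=1$ makes no queries. Otherwise $\delta_j=\eps/(9mb_j)$, and \eqref{eq:round} gives $a_j\le\mu_j+2\delta_j$. Corollary~\ref{cor:ae} then makes
\[
O\big((\sqrt{\mu_j}/\delta_j+1/\sqrt{\delta_j})\log m\big)
\]
calls to the circuit for $R_j$. The accuracies of $H_{j-1}$ and $H_j$ involve only the scales $b_{j-1},b_j,b_{j+1}$. Each call therefore costs $\deg R_j+1=O(\deg P_j+\log(m\cB_j/\eps)/\varphi_j)$ queries. Summing over $j$ gives \eqref{eq:cost}.
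\end{proof}

The theorem of Chen et al.\ is a special case.

\begin{corollary}[{\cite[Theorem~3.2]{CGL26}}]\label{cor:original}
Let $\eps\in(0,1)$ and $g\colon[0,1]\to\mathbb R$. For $j\in[m+1]$, let $B_j$ bound $2|g(x^2)|$ on $(\varphi_j,\varphi_{j-1}]$. Put $B_0=B_{m+2}=0$ and $\cB_j=\max\{B_{j-1},B_j,B_{j+1},B_{j+2}\}$. Suppose that a constant $C>0$ and real polynomials $P_1,\dots,P_m$ of the same definite parity satisfy:
\begin{enumerate}[label=(\roman*)]
\item $|P_j|\le1$ on $[-1,1]$;
\item $|\max\{B_j,B_{j+1}\}P_j^2(x/2)-g(x^2)|\le\eps/(12m)$ on $I_j$;
\item $B_mP_m^2(x/2)\le C|g(x^2)|$ on $(\varphi_{m+1},\varphi_m]$;
\item $\sum_{i:\sqrt{p_i}\le\varphi_m}p_i|g(p_i)|\le\eps/(3(1+C))$.
\end{enumerate}
Suppose also that $\deg P_j=O(\alpha_j\log(m\cB_j/\eps)/\varphi_{j+1})$ with $\alpha_j=\alpha_j(\eps,m)\ge1$, and let $n_j=|\{i:\sqrt{p_i}\in I_j\}|$. Then $\sum_ip_ig(p_i)$ can be estimated to error $\eps$, with probability at least $2/3$, using
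\[
O\Bigg(\sum_{j=1}^m\log(m)\,\alpha_j\log\Big(\frac{m\cB_j}{\eps}\Big)\bigg(\frac{m\cB_j\sqrt{n_j}}{\eps}+\frac1{\varphi_{j+1}}\sqrt{\frac{m\cB_j}{\eps}}\bigg)\Bigg)
\]
queries and at most four qubits beyond the encoding register.
\end{corollary}

\begin{proof}
Take $b_j=\max\{B_j,B_{j+1}\}$ for $j\in[m]$. The two definitions of $\cB_j$ agree, and (i), (ii), (iv) imply Conditions~\ref{c:bound}--\ref{c:tail}. Hypothesis (iii) is not needed. In \eqref{eq:cost}, the factor containing $\deg P_j$ is $O(\alpha_j\log(m\cB_j/\eps)/\varphi_{j+1})$. Finally, $b_j\le\cB_j$ and $\sqrt{\mu_j}\le\varphi_{j-1}\sqrt{n_j}=\rho^2\varphi_{j+1}\sqrt{n_j}$.
\end{proof}

\section{Tsallis and Shannon Entropy Estimation}\label{sec:entropy}

Let $f_q(t)=t^q$ for $q\ne1$ and $f_1(t)=-t\ln t$, with $f_q(0)=0$. Shannon entropy is $\sum_if_1(p_i)$, and $q$-Tsallis entropy is $(\sum_if_q(p_i)-1)/(1-q)$. For these functions it is quicker to apply Lemma~\ref{lem:coin} directly than to construct local polynomials. We use two classical facts, both found in~\cite{Tim63}.
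\begin{itemize}
\item (Bernstein, Ibragimov.) For fixed $q>0$ and every $d\ge1$, some polynomial of degree at most $d$ is within $O(d^{-2q})$ of $f_q$ on $[0,1]$.
\item (Markov.) A polynomial $F$ of degree at most $d$ satisfies $\max_{[0,1]}|F'|\le2d^2\max_{[0,1]}|F|$.
\end{itemize}
The first fact also underlies the classical estimators of~\cite{JVHW15,WY16}. Our levels are the differences of approximations of doubling degree, a device that goes back to Bernstein. As in~\cite{HLZ26}, we divide the error unequally among the levels.

\begin{theorem}\label{thm:entropy}
Fix $q>0$. For $\eps\in(0,1)$, the sum $\sum_if_q(p_i)$ can be estimated to error $\eps$ with probability at least $2/3$, using one qubit beyond the encoding register and the following number of queries:
\[
\begin{cases}
O(1/\eps),&q>3/2,\\
O\big(\eps^{-1}\log^2(1/\eps)\log\log(1/\eps)\big),&q=3/2,\\
O\big(\eps^{-1/(2(q-1))}\big),&1<q<3/2,\\
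O\big(\sqrt n\,\eps^{-1}\log^2(n/\eps)\log\log(n/\eps)\big),&q=1,\\
O\big(n^{1/q-1/2}\eps^{-1/q}\big),&0<q<1.
\end{cases}
\]
\end{theorem}

\begin{proof}
For $j\ge0$, choose $F_j$ of degree at most $2^j$ within $O(4^{-qj})$ of $f_q$ on $[0,1]$. Subtracting its constant term at most doubles the error, so assume $F_j(0)=0$. Put $F_{-1}=0$. Then $|F_j-F_{j-1}|\le c\,4^{-qj}$ on $[0,1]$ for a constant $c>0$. The even polynomials
\[
D_j(x)=\frac{F_j(x^2)-F_{j-1}(x^2)}{x^2}
\qquad\text{satisfy}\qquad
\sum_if_q(p_i)=\sum_{j\ge0}\E[D_j(X)].
\]

\paragraph{One level.}
On $[0,1]$ we have $x^2|D_j(x)|\le c\,4^{-qj}$. Markov's inequality and the mean value theorem give $4^{-j}|D_j(x)|\le2c\,4^{-qj}$. Adding these,
\[
(4^{-j}+x^2)\,|D_j(x)|\le3c\,4^{-qj}.
\]
Take $M_j$ from Lemma~\ref{lem:bump} with $\varphi=2^{-j}$ and $\kappa=1/2$. Then $|D_j|\le b_jM_j$, where $b_j=6c\,4^{(1-q)j}$. Hence
\[
R_j^\pm=\tfrac12\big(M_j\pm D_j/b_j\big)
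\qquad\text{satisfy}\qquad
0\le R_j^\pm\le M_j\le1,\quad D_j=b_j(R_j^+-R_j^-),
\]
and they are even of degree $O(2^j)$. Since $x^2M_j(x)\le4^{-j}$, we have $\E[M_j(X)]\le\nu_j:=\min\{1,n4^{-j}\}$. In particular, $|\E[D_j(X)]|\le b_j\nu_j$.

To estimate $\E[D_j(X)]$ with error $\eps_j$ and failure probability $\eta_j$, output $0$ if $\eps_j\ge b_j\nu_j$. Otherwise apply Lemma~\ref{lem:coin} and Corollary~\ref{cor:ae} to both $R_j^\pm$, with $\delta=\eps_j/(2b_j)$ and failure probability $\eta_j/2$. Here $\delta<\nu_j$, so $1/\sqrt\delta\le\sqrt{\nu_j}/\delta$. The number of queries is
\[
O\Big(\frac{c_j}{\eps_j}\log\frac1{\eta_j}\Big),
\qquad\text{where } c_j=2^jb_j\sqrt{\nu_j}.
\]

\paragraph{Summing the levels.}
Keep the levels $0\le j\le m$, where $m$ is chosen so that $\sum_{j>m}b_j\nu_j\le\eps/2$. Using $\nu_j\le1$ for $q>1$ and $\nu_j\le n4^{-j}$ for $q\le1$, we may take
\[
\begin{array}{lll}
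2^m=\Theta\big(\eps^{-1/(2(q-1))}\big),&\quad c_j=O\big(2^{(3-2q)j}\big)&\quad\text{if }q>1,\\[3pt]
4^m=\Theta\big((n/\eps)^{1/q}\big),&\quad c_j=O\big(\sqrt n\,4^{(1-q)j}\big)&\quad\text{if }q\le1.
\end{array}
\]
For positive weights $\lambda_0,\dots,\lambda_m$ of sum at most $1$, set $\eps_j=\lambda_j\eps/2$ and $\eta_j=\lambda_j/3$. The sum of the estimates has error at most $\eps$ with probability at least $2/3$, and costs
\[
O\Bigg(\frac1\eps\sum_{j=0}^m\frac{c_j}{\lambda_j}\log\frac1{\lambda_j}\Bigg)
\]
queries. It remains to choose the weights.
\begin{itemize}
\item If $q>3/2$, the bound on $c_j$ decreases geometrically. Taking $\lambda_j=1/(2(j+1)^2)$ gives $O(1/\eps)$.
\item If $q=3/2$ or $q=1$, the bound does not depend on $j$. Taking $\lambda_j=1/(m+1)$ gives $O((m+1)^2\log(m)/\eps)$ and $O(\sqrt n\,(m+1)^2\log(m)/\eps)$, respectively.
\item In the other cases the bound increases geometrically. Take $\lambda_j=1/(2(m-j+1)^2)$. For $1<q<3/2$ this gives $O(2^{(3-2q)m}/\eps)=O(\eps^{-1/(2(q-1))})$. For $q<1$ it gives $O(\sqrt n\,4^{(1-q)m}/\eps)=O(n^{1/q-1/2}\eps^{-1/q})$.\qedhere
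\end{itemize}
\end{proof}

\begin{thebibliography}{WZYW23}
\small

\bibitem[BHMT02]{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics} 305, 53--74, 2002.

\bibitem[CGL$^+$26]{CGL26} K.~Chen, M.~Gao, T.~Li, Q.~Wang, and X.~Wang. Quantum multi-level estimation of functionals of discrete distributions. \emph{ICALP}, 2026. arXiv:2605.03685. Theorem numbers refer to the arXiv version.

\bibitem[GL20]{GL20} A.~Gily\'en and T.~Li. Distributional property testing in a quantum world. \emph{ITCS}, 2020. arXiv:1902.00814.

\bibitem[GN96]{GN96} R.~B. Griffiths and C.-S. Niu. Semiclassical Fourier transform for quantum computation. \emph{Physical Review Letters} 76, 3228--3231, 1996.

\bibitem[GSLW19]{GSLW19} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. \emph{STOC}, 2019.

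\bibitem[GXL26]{GXL26} C.~Gao, Z.~Xiong, and L.~Li. Quantum Tsallis entropy estimation: near-optimal bounds and high-precision improvements. arXiv:2610.22983, 2026.

\bibitem[Haa19]{Haa19} J.~Haah. Product decomposition of periodic functions in quantum signal processing. \emph{Quantum} 3, 190, 2019.

\bibitem[HLZ$^+$26]{HLZ26} J.~Huang, C.~Li, L.-F. Zhang, Y.~Wu, and Y.~Zhang. Breaking the multiplicative overhead in quantum entropy estimation. arXiv:2609.40179, 2026.

\bibitem[JVHW15]{JVHW15} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Transactions on Information Theory} 61(5), 2835--2885, 2015.

\bibitem[LS24]{LS24} G.~H. Low and Y.~Su. Quantum linear system algorithm with optimal queries to initial state preparation. arXiv:2410.18178, 2024.

\bibitem[ME99]{ME99} M.~Mosca and A.~Ekert. The hidden subgroup problem and eigenvalue estimation on a quantum computer. \emph{Lecture Notes in Computer Science} 1509, 174--188, 1999.

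\bibitem[MW24]{MW24} D.~Motlagh and N.~Wiebe. Generalized quantum signal processing. \emph{PRX Quantum} 5, 020368, 2024.

\bibitem[RF23]{RF23} P.~Rall and B.~Fuller. Amplitude estimation from quantum signal processing. \emph{Quantum} 7, 937, 2023. arXiv:2207.08628.

\bibitem[SJ25]{SJ25} M.~Shin and K.~Jeong. Near optimal quantum algorithm for estimating Shannon entropy. arXiv:2509.07452, 2025.

\bibitem[Sze75]{Sze75} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem[Tim63]{Tim63} A.~F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon Press, 1963.

\bibitem[WY16]{WY16} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62(6), 3702--3720, 2016.

\bibitem[WZL24]{WZL24} X.~Wang, S.~Zhang, and T.~Li. A quantum algorithm framework for discrete probability distributions with applications to R\'enyi entropy estimation. \emph{IEEE Transactions on Information Theory}, 2024. arXiv:2212.01571.

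\bibitem[WZYW23]{WZYW23} Y.~Wang, L.~Zhang, Z.~Yu, and X.~Wang. Quantum phase processing and its applications in estimating phase and entropies. \emph{Physical Review A} 108, 062413, 2023. arXiv:2209.14278.

\bibitem[XGWL26]{XGWL26} Z.~Xiong, C.~Gao, Q.~Wang, and L.~Li. Towards quantum query-optimal R\'enyi entropy estimation. arXiv:2610.19936, 2026.

\bibitem[XLWZ26]{XLWZ26} G.~Xu, M.~Liu, M.~Wu, and H.~Zhang. Distribution of symmetric partial Boolean functions by query complexity and real degree. arXiv:2611.38909, 2026.

\end{thebibliography}
\end{document}
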